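# Composite likelihood model selection for most tilts of an arbitrarily dependent distribution

Claude

*Autonomous unpublished manuscript*

## Summary

The composite likelihood information criterion approximates the bias of the maximized composite loglikelihood by $-\mathrm{tr}(JH^{-1})$. We study this approximation without assuming mixing, stationarity, consistency or asymptotic normality. An arbitrary distribution is embedded in the exponential family generated by the statistics of a smooth composite likelihood. These statistics are bounded or satisfy a moment condition. Among the members having a well-separated interior pseudo-true value, those with error larger than $\delta$ form a set of measure $O\{(n\delta^2)^{-1/3}\}$. If all members have such a value, the signed error averaged over a Lipschitz product prior is $O(n^{-1})$, even across phase transitions. Both rates are sharp. For finitely many statistics with nondegenerate covariance, a version without rates needs neither differentiability nor identifiability of the model. An application to Ising models is included.

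*Some key words:* AIC; exponential tilting; misspecification; pairwise likelihood; phase transition; Takeuchi's criterion.

## 1 Introduction

A common tool for choosing among models fitted by composite likelihood (Lindsay 1988) is the criterion of Varin & Vidoni (2003, 2005), which extends those of Akaike (1973) and Takeuchi (1976). It rests on their theorem that the maximized composite loglikelihood overestimates its predictive target by $-\mathrm{tr}(JH^{-1})+o(1)$, where $J$ is the variance of the score and $H$ is the expected Hessian. They assume consistency, asymptotic normality and a law of large numbers for the Hessian. For a misspecified model fitted to dependent data, these properties are usually derived from mixing conditions, and they can fail in a random field with a phase transition.

Later work has introduced a Bayesian counterpart (Gao & Song 2010) and studied selection under local alternatives (Ng & Joe 2014). For independent data there are higher-order corrections (Konishi & Kitagawa 2008) and corrections at singular points (Mitchell, Allman & Rhodes 2022). The closest result we know is Proposition 1 of Choiruddin, Coeurjolly & Waagepetersen (2020), for point processes. It avoids normality, but assumes an integrability condition and a score variance of the order of the sample size. Phase transitions are allowed in the consistency theorem of Csiszár & Talata (2006) and in the limit theorems of Comets & Janžura (1998) and Deb (2025). These use correctly specified conditional distributions and do not concern the bias.

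We show that the trace formula holds for most exponential tilts of any distribution, whatever its dependence and however wrong the model. Apart from smoothness and a moment condition, we require only a well-separated interior maximum of the expected composite loglikelihood. Some exceptional tilts are unavoidable, and we find the exact worst-case order of their measure. We also show that the remainder is a divergence with respect to the tilt, so that its smooth averages are of order $n^{-1}$.

Three ideas are borrowed. Controlling variances by a small perturbation and convexity is standard in statistical mechanics (Aizenman & Contucci 1998, Ghirlanda & Guerra 1998, Barbier, Chan & Macris 2019). Writing the bias as a covariance, or as a sensitivity, follows Efron (1986) and Ye (1998). Averaging an expansion over a smooth prior follows Woodroofe (1986).

Section 2 defines the tilted family. Section 3 gives the bias theorems and a criterion based on two replicates. Section 4 treats binary data and proves that the rates are sharp.

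## 2 Composite likelihood and tilted distributions

Let $Y$ be a sample of size $n$ with joint density $g$, and let $Z$ be an independent copy. A working model $f$, with parameter in a compact set $\Theta\subset\mathbb R^d$, has composite loglikelihood
$$\ell(\theta;y)=\sum_i w_i\log f(y\in\mathcal A_i;\theta),$$
where the $\mathcal A_i$ are marginal or conditional events and the $w_i$ are weights. Let $\hat\theta=\hat\theta(Y)$ be any measurable maximizer of $\ell(\cdot;Y)$ over $\Theta$.

**Definition 1.** The *selection statistic* is $\Psi=\ell(\hat\theta(Y);Y)$, its *target* is $\varphi=E\,\ell(\hat\theta(Y);Z)$, and its *bias* is $E\Psi-\varphi$.

Terms of $\ell$ that are free of $\theta$ cancel in the bias and may be dropped. We separate data and parameter by writing
$$\ell(\theta;y)=n\eta_0(\theta)+\sum_{k\ge1}T_k(y)\eta_k(\theta),\tag{1}$$
with a finite or countable sum.

**Example.** There are three main cases.

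(i) For categorical data and components of finitely many forms, the $T_k$ are multiples of weighted counts of local patterns. This covers the usual pairwise and tripletwise likelihoods and Besag's pseudolikelihood.

(ii) For Gaussian pairs at finitely many lags, the $T_k$ are multiples of sums of observations, squares and lagged products.

(iii) For a general smooth model, (1) is a Fourier series in $\theta$, as detailed in Section 3. ◇

**Definition 2.** Fix $\epsilon\in(0,1]$ and summable numbers $a_k\in(0,1]$, with $a_k=1$ if the sum (1) is finite. Put $\epsilon_k=\epsilon a_k$. The *tilts* of $g$ are
$$g_t(y)=g(y)\exp\Big\{\sum_k t_kT_k(y)-\psi(t)\Big\},\qquad t\in Q=\prod_k[-\epsilon_k,\epsilon_k],$$
where $\psi(t)$ normalizes the density.

From now on $g_t$ is the true density of both $Y$ and $Z$. We write $E_t$ for its expectation and $\mathrm{bias}(t)$ for the bias. The working model and the function $\hat\theta(\cdot)$ do not change with $t$. Put
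$$L_t(\theta)=n^{-1}E_t\,\ell(\theta;Y),\qquad x_t(\theta)=n^{-1}\ell(\theta;Y)-L_t(\theta).$$

**Definition 3.** Let $0<\kappa\le1$. A function $L$ is *$\kappa$-regular* if $\Theta$ contains the open ball of radius $\kappa$ about a point $\theta_*$ such that
$$L(\theta)\le L(\theta_*)-\kappa|\theta-\theta_*|^2,\qquad\theta\in\Theta.$$
We denote by $Q_\kappa$ the set of $t\in Q$ for which $L_t$ is $\kappa$-regular.

For $t\in Q_\kappa$, the point $\theta_*=\theta_*(t)$ is the pseudo-true value. We set
$$J_t=\mathrm{var}_t\{\nabla\ell(\theta_*;Y)\},\qquad H_t=E_t\{\nabla^2\ell(\theta_*;Y)\},$$
and study the remainder
$$R(t)=\mathrm{bias}(t)+\mathrm{tr}(J_tH_t^{-1}).$$

## 3 The bias of the selection statistic

Call a function $u$ *smooth* if it is continuous on $\Theta$ and three times continuously differentiable in its interior. Let $\|u\|$ be the largest of $\sup|u|$ and the suprema of the operator norms of its first three derivatives. Let $e_k$ be the $k$th coordinate vector.

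**Assumptions.**

A. The functions $\eta_k$ are smooth, and $\|\eta_0\|+\sum_{k\ge1}\|\eta_k\|/a_k\le M$.

B. We have $|T_k|\le n$ for all but finitely many $k$. For every $t\in Q$, $k\ge1$ and $|s|<n^{-1/2}$, the constant $\psi(t+se_k)$ is finite and $|E_{t+se_k}T_k|\le n$.

If $|T_k|\le n$ for all $k$, then B holds for every $g$. In general, B gives each $T_k$ finite moments of all orders under each $g_t$.

To measure sets of tilts, let $\pi$ be a probability density that vanishes outside $[-1,1]$ and is bounded by $\Lambda$. Let $\Pi$ be the distribution on $Q$ under which the ratios $t_k/\epsilon_k$ are independent with density $\pi$. Our main result is the following.

**Theorem 1.** *Assume A and B, and put $C_0=(M+9)\kappa^{-6}$.*

*(i) For every $t\in Q_\kappa$,*
$$|R(t)|\le C_0\,n\,E_t\min(\|x_t\|^2,\|x_t\|^3).$$

*(ii) For every $\delta>0$,*
$$\Pi\{t\in Q_\kappa:|R(t)|>\delta\}\le\frac{32\Lambda M^2C_0^{2/3}}{\epsilon\,(n\delta^2)^{1/3}}.\tag{2}$$

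*(iii) If $Q_\kappa=Q$ and $\pi$ is $\Lambda$-Lipschitz on $\mathbb R$, then*
$$\Big|\int R\,d\Pi\Big|\le\frac{4\Lambda^2M^3C_0}{n\epsilon^2}.\tag{3}$$

*Proof.* We use Lemmas 1–3 of the Appendix. For $q=2,3$, define
$$\sigma_{k,q}(t)=\big(E_t|T_k-E_tT_k|^q\big)^{1/q},\qquad\rho_q(t)=\sum_{k\ge1}\|\eta_k\|\sigma_{k,q}(t).$$
The assumptions and Minkowski's inequality give
$$\|L_t\|\le M,\qquad\big(E_t\|x_t\|^q\big)^{1/q}\le\rho_q(t)/n.\tag{4}$$
Since $Z$ is independent of $Y$, we have $\varphi=nE_tL_t(\hat\theta)$. Hence
$$\mathrm{bias}(t)=nE_tx_t(\hat\theta)=\sum_k\mathrm{cov}_t\{T_k,\eta_k(\hat\theta)\}.\tag{5}$$

For (i), put $K_t=-\nabla^2L_t(\theta_*)=-H_t/n$. Then
$$E_tx_t(\theta_*)=0,\qquad nE_t\{\nabla x_t(\theta_*)^{\mathrm T}K_t^{-1}\nabla x_t(\theta_*)\}=-\mathrm{tr}(J_tH_t^{-1}).$$
Apply Lemma 1 with $L=L_t$ and $u=x=x_t$, multiply by $n$ and take expectations.

For (ii), part (i) and (4) give $|R|\le C_0\rho_3^3/n^2$ on $Q_\kappa$. Apply the tail bound for $\rho_3$ in Lemma 2 with $z=(n^2\delta/C_0)^{1/3}$.

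For (iii), Lemma 3 gives $R=\sum_k\partial b_k/\partial t_k$, where
$$b_k(t)=E_t\eta_k(\hat\theta)-\eta_k\{\theta_*(t)\}.$$
By Lemmas 2 and 3, this series may be integrated term by term. Since $\pi(\pm1)=0$, integration by parts in $t_k$ yields
$$\Big|\int\frac{\partial b_k}{\partial t_k}\,d\Pi\Big|\le\frac{2\Lambda}{\epsilon_k}\int|b_k|\,d\Pi_k,$$
where $\Pi_k$ is $\Pi$ with its $k$th factor made uniform. Necessarily $\Lambda\ge1/2$, so Lemma 2 also applies to $\Pi_k$. Together with the bound on $b_k$ in Lemma 3, it shows that the right-hand side is at most
$$\frac{2\Lambda}{\epsilon a_k}\cdot\frac{C_0\|\eta_k\|}{n^2}\cdot\frac{2\Lambda M^2n}{\epsilon}.$$
Summing over $k$ proves (3). □

Keep $M$, $\kappa$ and $\Lambda$ fixed. Part (i) recovers the conclusion of Varin & Vidoni (2003) whenever $n\|x_t\|^2$ is uniformly integrable, at the price of one more derivative. Section 4 shows that some such integrability is needed.

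Parts (ii) and (iii) assume no concentration of $x_t$. By (ii), the regular tilts at which the formula fails have vanishing measure as soon as $\epsilon n^{1/3}\to\infty$. By (iii), the average error vanishes as soon as $\epsilon n^{1/2}\to\infty$. Both bounds are uniform in $g$, and depend on $d$ only through $M$ and $\kappa$.

**Example (continued).** In case (i), suppose that the total absolute weight is $O(n)$ and that the component probabilities are positive and three times continuously differentiable near $\Theta$. Then A and B hold for every $g$. In case (ii), B is a moment condition on the tilted family.

In case (iii), suppose that $n^{-1}\ell(\cdot;y)$ has continuous derivatives of orders $0,\dots,2d+4$ on a fixed neighbourhood of $\Theta$, bounded uniformly in $y$ and $n$. Multiply it by a $C^\infty$ cutoff equal to one on $\Theta$, and expand the product in sines and cosines on a cube. The coefficients at frequency $\nu\in\mathbb Z^d$ are bounded by $C(1+|\nu|)^{-2d-4}$. Absorbing this bound into $\eta_\nu$ gives (1), with
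$$|T_\nu|\le n,\qquad\|\eta_\nu\|=O\{(1+|\nu|)^{-2d-1}\}.$$
With $a_\nu=(1+|\nu|)^{-d-1/2}$, assumptions A and B again hold for every $g$. ◇

A composite likelihood may fail to identify $\theta$, and then $Q_\kappa$ can be empty. For a finite sum (1), both regularity and A can be replaced by a lower bound on the variance. Write $T=(T_1,\dots,T_p)$ and $\eta=(\eta_1,\dots,\eta_p)$, and put
$$m(t)=E_tT/n,\qquad h(m)=\max_{\theta\in\Theta}\{\eta_0(\theta)+m^{\mathrm T}\eta(\theta)\}.$$
The function $h$ is finite and convex. Alexandrov's theorem, in the form due to Mignot (1976), states that for almost every $m$ there are a vector $\nabla h(m)$ and a matrix $\nabla^2h(m)$ such that
$$\sup_{v\in\partial h(m+u)}|v-\nabla h(m)-\nabla^2h(m)u|=o(|u|),\qquad u\to0,\tag{6}$$
where $\partial h$ is the subdifferential. See also Alberti & Ambrosio (1999).

**Theorem 2.** *Fix $\epsilon$, a compact set $\Theta$ and continuous functions $\eta_0,\dots,\eta_p$. Suppose that, for each $n$, B holds and $\mathrm{var}_t(T)\succeq cnI$ on $Q$, with $c>0$ fixed. Then $\nabla^2h\{m(t)\}$ exists for almost every $t$, and*
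$$\mathrm{bias}(t)-n^{-1}\mathrm{tr}\big[\nabla^2h\{m(t)\}\,\mathrm{var}_t(T)\big]\longrightarrow0\tag{7}$$
*in Lebesgue measure on $Q$. If A holds and $t\in Q_\kappa$, the subtracted term equals $-\mathrm{tr}(J_tH_t^{-1})$.*

*Proof.* The Jacobian matrix of $m(\cdot)$ is $\mathrm{var}_t(T)/n\succeq cI$. Thus $m(\cdot)$ is injective on the convex set $Q$, and for every Borel set $F$,
$$\mathrm{Leb}\{t\in Q:m(t)\in F\}\le c^{-p}\,\mathrm{Leb}(F\cap[-1,1]^p).\tag{8}$$
This proves the existence claim.

For $\zeta,r>0$, let $G(\zeta,r)$ be the set of $m$ at which (6) holds, $\nabla^2h(m)$ has norm at most $1/r$, and the supremum in (6) is at most $\zeta|u|$ for all $|u|<r$. This set is measurable, since the last condition can be checked on a countable dense subset of the graph of $\partial h$. For fixed $\zeta$, it increases to a set of full measure as $r\downarrow0$.

All subgradients of $h$ have norm at most $S=\sup|\eta|$. Hence, for $m\in G(\zeta,r)$ and every $u$, the supremum in (6) is at most $\zeta|u|+(2S+1)|u|^2/r^2$.

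Put $X=T-E_tT$. We have $\eta(\hat\theta)\in\partial h(T/n)$ and, as in (5), $\mathrm{bias}(t)=E_t\{X^{\mathrm T}\eta(\hat\theta)\}$. Suppose that
$$(E_t|X|^3)^{1/3}\le zn^{1/2},\qquad m(t)\in G(\zeta,r).$$
Taking $u=X/n$ bounds the absolute value of the difference in (7) by
$$\zeta z^2+(2S+1)z^3r^{-2}n^{-1/2}.$$
By (10) in Lemma 2, the first condition fails on a set of measure $O(z^{-2})$, uniformly in $n$. By (8), the second fails on a set whose measure tends to zero with $r$, again uniformly in $n$. To obtain (7), choose $z$ large, then $\zeta$ small, then $r$ small, and let $n\to\infty$.

Finally, assume A and $t\in Q_\kappa$, and let $V$ have columns $\nabla\eta_k(\theta_*)$. By Lemma 1 with $x=u^{\mathrm T}\eta$, every maximizer $\theta$ defining $h\{m(t)+u\}$ satisfies
$$\eta(\theta)=\eta(\theta_*)+V^{\mathrm T}K_t^{-1}Vu+O(|u|^2).$$
The subdifferential is the convex hull of these vectors, so $\nabla^2h\{m(t)\}=V^{\mathrm T}K_t^{-1}V$. Since $J_t=V\mathrm{var}_t(T)V^{\mathrm T}$, the last claim follows. □

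Estimating the bias from one sample requires information about $g$, because any observed $y$ could have come from a point mass, whose bias is zero. Two independent replicates are enough. The following penalty is of the cross-validation type used by Burman (1989) and Arlot (2008).

**Definition 4.** Let $Y^{(1)}$ and $Y^{(2)}$ be independent with density $g_t$. Let $\Psi_2$ and $\varphi_2$ be the selection statistic and target for $\ell(\theta;Y^{(1)})+\ell(\theta;Y^{(2)})$. The *two-replicate criterion* selects the model with the largest value of
$$\Psi^c=\Psi_2-\frac12\sum_{i\ne j}\big\{\ell(\hat\theta(Y^{(i)});Y^{(i)})-\ell(\hat\theta(Y^{(i)});Y^{(j)})\big\}.$$

**Corollary.** *Under the respective conditions of Theorem 1, the bounds (2) and (3), multiplied by three, hold with $E_t\Psi^c-\varphi_2$ in place of $R(t)$.*

*Proof.* The penalty has expectation exactly $\mathrm{bias}(t)$. The pooled problem satisfies A and B with $2n$ in place of $n$, and has the same $L_t$ and the same trace. If $R_2$ is its remainder, then $E_t\Psi^c-\varphi_2=R_2(t)-R(t)$. Apply Theorem 1 to both terms, using $\delta/2$ in (2). □

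## 4 Binary data

We first consider the Ising model on any $\Delta$-regular graph with $n$ vertices, where $\Delta\ge1$ is fixed. The probability of $y\in\{0,1\}^n$ is proportional to
$$\exp\Big(\alpha\sum_iy_i+\beta\sum_{i\sim j}y_iy_j\Big),$$
and $(\alpha,\beta)$ ranges over a fixed compact rectangle. Both signs of $\beta$ are allowed, and the rectangle may contain phase transitions.

We fit a pairwise likelihood over the edges, using a symmetric bivariate model whose probabilities are positive and continuous in $\theta$. Then (1) holds with $T_1=\sum y_i$ and $T_2=\Delta^{-1}\sum_{i\sim j}y_iy_j$. Tilting replaces $(\alpha,\beta)$ by $(\alpha+t_1,\beta+t_2/\Delta)$. The tilted family is therefore the Ising family itself, and finitely many boxes cover the rectangle.

To verify the variance condition of Theorem 2, choose greedily at least $n/(4\Delta)$ disjoint edges, no two of which are joined by an edge. Given all other sites, the chosen pairs are independent, and each of their four values has probability bounded away from zero. The pair $(i,j)$ contributes
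$$(u_1+u_2s_i)y_i+(u_1+u_2s_j)y_j+u_2y_iy_j/\Delta$$
to $u^{\mathrm T}T$, where $s_i,s_j\in[0,1]$ depend on the other sites. Its conditional variance is at least a constant times $(u_1+u_2s_i)^2+u_2^2$, and hence at least a constant times $|u|^2$. Thus $\mathrm{var}_t(T)\succeq cnI$, and Theorem 2 applies to every such model, identifiable or not.

Now take the model proportional to $\exp\{\theta_1(y_i+y_j)+\theta_2y_iy_j\}$, or its submodel $\theta_2=0$, with $\Theta$ a sufficiently large cube. The true pair probabilities are bounded away from zero, so $\theta_*$ stays bounded. Moreover, $L_t$ is uniformly strongly concave on $\Theta$. Hence $Q_\kappa=Q$ for a fixed $\kappa$. By Theorem 1, uniformly over the graphs, the trace formula is accurate to within $\delta$ outside an area $O\{(n\delta^2)^{-1/3}\}$ of the rectangle. Its error averaged over a fixed box, as in (3), is $O(n^{-1})$.

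For lower bounds, the independence likelihood suffices:
$$\ell(\theta;y)=\theta T-n\log(1+e^\theta),\qquad T=\sum_iy_i,\qquad\Theta=[0,2].$$
Let $\mathcal G$ be the class of distributions on $\{0,1\}^n$ under which $3/5\le T/n\le4/5$. It is closed under tilting. Its members satisfy A and B, and $Q_\kappa=Q$ for $\kappa=1/20$.

**Theorem 3.** *For this model there are absolute constants $c>0$ and $n_0$ with the following properties.*

*(i) Let $\pi$ be uniform, $n\ge n_0$, $0<\epsilon,\delta\le1$ and $\epsilon(n\delta^2)^{1/3}\ge1$. Then some $g\in\mathcal G$ satisfies*
$$\Pi\{R>\delta\}\ge\frac{c}{\epsilon(n\delta^2)^{1/3}}.$$

*(ii) Let $\pi(u)=(1-|u|)_+$, $0<\epsilon\le1$ and $n\epsilon\ge n_0$. Then some $g\in\mathcal G$ satisfies*
$$\int R\,d\Pi\ge\frac{c}{n\epsilon^2}.$$

*Proof.* Put $\omega(m)=\log\{m/(1-m)\}$, so that $\hat\theta=\omega(T/n)$. On $[3/5,4/5]$ we have $\omega''\ge3$, and $\omega'''$ is bounded. With $m=E_tT/n$ and $X=T-nm$, equation (5) gives
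$$\begin{aligned}R&=E_t\big[X\{\omega(m+X/n)-\omega(m)-\omega'(m)X/n\}\big]\\&=\frac{\omega''(m)E_tX^3}{2n^2}+O\Big(\frac{E_tX^4}{n^3}\Big).\end{aligned}\tag{9}$$

For (i), let $w=\lceil10(n^2\delta)^{1/3}\rceil$ and $N=\lfloor n/(6w)\rfloor$. For large $n_0$, the hypotheses imply
$$w\le11(n^2\delta)^{1/3}\le11n^{2/3},\qquad N\ge\frac n{12w},\qquad\epsilon w^2\ge100n.$$
Take $N$ disjoint blocks of $w$ sites. All sites in block $j$ equal a Bernoulli variable with log odds $-10j$, and the blocks are independent. Fix $\lceil3n/5\rceil$ of the other sites at one and the rest at zero. This defines $g\in\mathcal G$. Under $g_t$ the blocks remain independent, with log odds $wt-10j$.

The $N$ intervals $\{t:-2\le wt-10j\le-1\}$ are disjoint, have length $1/w$ and lie in $(0,\epsilon)$. Let $t$ belong to the $j$th interval, and let $q$ be the success probability of block $j$. That Bernoulli variable has variance at most $0.2$ and third central moment $q(1-q)(1-2q)\ge0.079$. The variances of the other Bernoulli variables sum to at most
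$$2\sum_{l\ge1}e^{2-10l}<0.001,$$
and so do the absolute values of their third central moments. Therefore $E_tX^3\ge0.07w^3$ and $E_tX^4\le w^4$.

Since $w/n\le11n^{-1/3}$, equation (9) gives $R\ge w^3/(20n^2)>\delta$ for large $n_0$. The intervals have total probability $N/(2\epsilon w)\ge n/(24\epsilon w^2)$, which proves (i).

For (ii), let $T$ take only the values $\lceil3n/5\rceil$ and $\lfloor4n/5\rfloor$. Their difference is $n\mu$, with $1/10\le\mu\le1/5$. Choose $g$ so that the probability $q(t)$ of the larger value has log odds $n\mu(t-\epsilon/2)$.

By Taylor's theorem, $b(t)=E_t\omega(T/n)-\omega(m)$ lies between $c_1q(1-q)$ and $c_2q(1-q)$, for absolute constants $c_1,c_2>0$. Lemma 3 gives $R=b'$, and we have $q'=n\mu q(1-q)$. Hence
$$\int R\,d\Pi=\frac1{\epsilon^2}\Big(\int_0^\epsilon b\,dt-\int_{-\epsilon}^0b\,dt\Big)\ge\frac{c_1\{q(\epsilon)-q(0)\}-c_2q(0)}{n\mu\epsilon^2}.$$
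Since $q(0)=1-q(\epsilon)\le e^{-n\epsilon/20}$, the claim follows. □

In the last example, $b$ changes by a fixed amount over an interval of length $O(n^{-1})$. The remainder thus reaches order $n$, and (3) holds only through cancellation.

Two variations show that asymptotic normality is neither necessary nor sufficient for the trace formula. First, use the block construction with $w=\lceil n^{1/2}\rceil$. For each fixed $t\in(0,1]$ and large $n$, some block has log odds in $[-5,5]$, and the most likely configuration has probability above $0.4$. The trace is then of exact order one, and $R=O(n^{-1/2})$ by (9). However, $\hat\theta$ has an atom of mass above $0.4$, so no normalization gives it a nondegenerate normal limit.

Second, with probability $1-1/n$ draw independent Bernoulli$(0.7)$ variables conditioned on $3/5\le T/n\le4/5$. With probability $1/n$ take a fixed configuration with $T=\lfloor4n/5\rfloor$. The estimator is consistent and asymptotically normal, and the Hessian is nonrandom. In the first line of (9), the first component contributes $O(n^{-1/2})$, while the second gives
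$$R(0)\longrightarrow0.1\{\omega(0.8)-\omega(0.7)-0.1\,\omega'(0.7)\}>0.$$

## 5 Conclusions

For smooth composite likelihoods with a well-separated interior pseudo-true value, and under assumption B, the penalty of Varin & Vidoni is correct for most tilts of any distribution. The worst-case measure of the exceptional set is of order $n^{-1/3}$ at a fixed tolerance. When all tilts are regular, the worst-case smoothly averaged error is of order $n^{-1}$.

These results do not certify the formula at a prescribed distribution, such as one at a phase transition, where it can be false. They also do not provide an estimator of the penalty from a single realization, which requires further structure.

## A Appendix

### Derivation of Lemmas 1–3

**Lemma 1.** *Let $L$, $x$ and $u$ be smooth with finite norms. Suppose that $L$ is $\kappa$-regular and $\|L\|\le M$. Put $K=-\nabla^2L(\theta_*)$ and $r=\|x\|$. Then $K\succeq2\kappa I$, and every maximizer $\hat\theta$ of $L+x$ satisfies*
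$$|u(\hat\theta)-u(\theta_*)-\nabla u(\theta_*)^{\mathrm T}K^{-1}\nabla x(\theta_*)|\le C_0\|u\|\min(r,r^2).$$

*Proof.* Regularity gives $\nabla L(\theta_*)=0$ and $K\succeq2\kappa I$. If $r\ge\kappa^3/2$, the left-hand side is at most
$$\|u\|\{2+r/(2\kappa)\}\le\tfrac92\kappa^{-3}\|u\|r\le9\kappa^{-6}\|u\|r^2,$$
which suffices.

Suppose that $r<\kappa^3/2$, and put $v=\hat\theta-\theta_*$. Maximality gives
$$\kappa|v|^2\le x(\hat\theta)-x(\theta_*)\le2r.$$
Thus $|v|<\kappa$, and the segment from $\theta_*$ to $\hat\theta$ lies in the interior of $\Theta$. The middle term is then at most $r|v|$, so $|v|\le r/\kappa$.

The first-order condition at $\hat\theta$ and Taylor's theorem yield
$$|Kv-\nabla x(\theta_*)|\le M|v|^2/2+r|v|.$$
Also, $|u(\hat\theta)-u(\theta_*)-\nabla u(\theta_*)^{\mathrm T}v|\le\|u\||v|^2/2$. The total error is therefore at most $\|u\|r^2\{\kappa^{-2}+M/(4\kappa^3)\}$. Since $r<1$, this proves the claim. □

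**Lemma 2.** *Assume B. Let $P$ be a distribution on $Q$ under which the ratios $t_k/\epsilon_k$ are independent, with densities bounded by $\Lambda$. For every $z>0$,*
$$\int\sigma_{k,2}^2\,dP\le\frac{2\Lambda n}{\epsilon_k},\qquad P(\sigma_{k,3}>z)\le\frac{8\Lambda n}{\epsilon_kz^2}.\tag{10}$$
*If A also holds, then*
$$\int\rho_2^2\,dP\le\frac{2\Lambda M^2n}{\epsilon},\qquad P(\rho_3>z)\le\frac{32\Lambda M^2n}{\epsilon z^2}.\tag{11}$$

*Proof.* Fix all coordinates except $u=t_k$, and regard $\psi$ as a function of $u$. Then $\psi''=\sigma_{k,2}^2$, and $|\psi'|\le n$ for $|u|<\epsilon_k+n^{-1/2}$. The integral of $\psi''$ over $[-\epsilon_k,\epsilon_k]$ is at most $2n$, and the density of $u$ is at most $\Lambda/\epsilon_k$. This gives the first bound in (10).

For the second, we may assume $z^2>8\Lambda n/\epsilon_k\ge4n$. Put $s=2/z<n^{-1/2}$ and
$$D(u)=\psi(u+s)+\psi(u-s)-2\psi(u)\ge0.$$
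Then
$$\int_{-\epsilon_k}^{\epsilon_k}D(u)\,du=\int_0^s\Big\{\int_{\epsilon_k-v}^{\epsilon_k+v}\psi'(u)\,du-\int_{-\epsilon_k-v}^{-\epsilon_k+v}\psi'(u)\,du\Big\}dv\le2ns^2.$$
Let $T_k'$ be an independent copy of $T_k$. Symmetry, Jensen's inequality and the bound $\cosh y\ge1+y^2/2+y^4/24\ge1+|y|^3/\sqrt{12}$ give
$$e^{D(u)}=E_t\cosh\{s(T_k-T_k')\}\ge E_t\cosh\{s(T_k-E_tT_k)\}\ge1+\frac{s^3\sigma_{k,3}^3}{\sqrt{12}}.$$
Since $1+8/\sqrt{12}>e$, the inequality $\sigma_{k,3}>z$ implies $D>1$. Markov's inequality completes the proof of (10).

The first bound in (11) follows from Minkowski's inequality and $\sum_k\|\eta_k\|a_k^{-1/2}\le M$. For the second, we use the standard triangle inequality argument for weak $L^2$. Put $\gamma_k^2=8\Lambda n/\epsilon_k$ and $F=\{\rho_3>z\}$. By (10),
$$\int_F\sigma_{k,3}\,dP\le\int_0^\infty\min\{P(F),\gamma_k^2/y^2\}\,dy=2\gamma_kP(F)^{1/2}.$$
Multiplying by $\|\eta_k\|$ and summing gives $zP(F)\le2M(8\Lambda n/\epsilon)^{1/2}P(F)^{1/2}$, as required. □

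**Lemma 3.** *Assume A, B and $Q_\kappa=Q$. Then $b_k(t)=E_t\eta_k(\hat\theta)-\eta_k\{\theta_*(t)\}$ is absolutely continuous in $t_k$. Whenever $|t_k|<\epsilon_k$ for all $k$,*
$$R=\sum_k\frac{\partial b_k}{\partial t_k},\qquad\sum_k\Big|\frac{\partial b_k}{\partial t_k}\Big|\le\rho_2+\frac{\rho_2^2}{2\kappa n},\qquad|b_k|\le\frac{C_0\|\eta_k\|\rho_2^2}{n^2}.$$

*Proof.* The statistic $\eta_k(\hat\theta)$ is bounded and does not depend on $t$. Therefore
$$\frac{\partial}{\partial t_k}E_t\eta_k(\hat\theta)=\mathrm{cov}_t\{T_k,\eta_k(\hat\theta)\}.$$
By (5), these derivatives sum to $\mathrm{bias}(t)$. Their absolute values sum to at most $\rho_2$.

Similarly, $\partial E_tT_j/\partial t_k=\mathrm{cov}_t(T_j,T_k)$. As $t_k$ varies over its interval, these covariances are continuous, because $e^{t_kT_k}$ is dominated by the sum of its two endpoint values. They are bounded uniformly in $j$, because $|T_j|\le n$ for all but finitely many $j$. By A, the map $(t_k,\theta)\mapsto\nabla L_t(\theta)$ is thus continuously differentiable.

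Regularity gives $\kappa|\theta_*(t)-\theta_*(t')|^2\le\sup|L_t-L_{t'}|$, so $\theta_*$ is continuous in $t_k$. The implicit function theorem, applied to $\nabla L_t(\theta_*)=0$, now yields
$$\frac{\partial}{\partial t_k}\eta_k\{\theta_*(t)\}=\frac1n\nabla\eta_k(\theta_*)^{\mathrm T}K_t^{-1}\,\mathrm{cov}_t\{T_k,\nabla\ell(\theta_*;Y)\}.$$
Since $\nabla\ell(\theta_*;Y)=\sum_k(T_k-E_tT_k)\nabla\eta_k(\theta_*)$, these derivatives sum to
$$n^{-1}\mathrm{tr}(K_t^{-1}J_t)=-\mathrm{tr}(J_tH_t^{-1}).$$
By the Cauchy–Schwarz inequality, their absolute values sum to at most $\rho_2^2/(2\kappa n)$. Subtracting the two sums proves the first two displayed claims. Both derivatives are bounded along the interval of $t_k$, which gives absolute continuity.

Finally, apply Lemma 1 with $L=L_t$, $x=x_t$ and $u=\eta_k$. Since $E_t\nabla x_t(\theta_*)=0$, we obtain $|b_k|\le C_0\|\eta_k\|E_t\|x_t\|^2$. The last claim follows from (4). □

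## References

Aizenman, M. & Contucci, P. (1998), 'On the stability of the quenched state in mean-field spin-glass models', *Journal of Statistical Physics* **92**, 765–783.

Akaike, H. (1973), Information theory and an extension of the maximum likelihood principle, *in* B. N. Petrov & F. Csáki, eds, 'Second International Symposium on Information Theory', Akadémiai Kiadó, Budapest, pp. 267–281.

Alberti, G. & Ambrosio, L. (1999), 'A geometrical approach to monotone functions in $\mathbb R^n$', *Mathematische Zeitschrift* **230**, 259–316.

Arlot, S. (2008), 'V-fold cross-validation improved: V-fold penalization', arXiv:0802.0566.

Barbier, J., Chan, C. L. & Macris, N. (2019), 'Concentration of multi-overlaps for random ferromagnetic spin models', arXiv:1901.06521.

Burman, P. (1989), 'A comparative study of ordinary cross-validation, v-fold cross-validation and the repeated learning-testing methods', *Biometrika* **76**, 503–514.

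Choiruddin, A., Coeurjolly, J.-F. & Waagepetersen, R. (2020), 'Information criteria for inhomogeneous spatial point processes', arXiv:2003.03880.

Comets, F. & Janžura, M. (1998), 'A central limit theorem for conditionally centred random fields with an application to Markov fields', *Journal of Applied Probability* **35**, 608–621.

Csiszár, I. & Talata, Z. (2006), 'Consistent estimation of the basic neighborhood of Markov random fields', *The Annals of Statistics* **34**, 123–145.

Deb, N. (2025), 'Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields', arXiv:2510.04972.

Efron, B. (1986), 'How biased is the apparent error rate of a prediction rule?', *Journal of the American Statistical Association* **81**, 461–470.

Gao, X. & Song, P. X.-K. (2010), 'Composite likelihood Bayesian information criteria for model selection in high-dimensional data', *Journal of the American Statistical Association* **105**, 1531–1540.

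Ghirlanda, S. & Guerra, F. (1998), 'General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity', *Journal of Physics A* **31**, 9149–9155.

Konishi, S. & Kitagawa, G. (2008), *Information Criteria and Statistical Modeling*, Springer, New York.

Lindsay, B. G. (1988), 'Composite likelihood methods', *Contemporary Mathematics* **80**, 221–239.

Mignot, F. (1976), 'Contrôle dans les inéquations variationelles elliptiques', *Journal of Functional Analysis* **22**, 130–185.

Mitchell, J. D., Allman, E. S. & Rhodes, J. A. (2022), 'A generalized AIC for models with singularities and boundaries', arXiv:2211.04136.

Ng, C. T. & Joe, H. (2014), 'Model comparison with composite likelihood information criteria', *Bernoulli* **20**, 1738–1764.

Takeuchi, K. (1976), 'Distribution of information statistics and criteria for adequacy of models' (in Japanese), *Mathematical Science* **153**, 12–18.

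Varin, C. & Vidoni, P. (2003), Composite likelihood model selection, GRASPA Working Paper 18.

Varin, C. & Vidoni, P. (2005), 'A note on composite likelihood inference and model selection', *Biometrika* **92**, 519–528.

Woodroofe, M. (1986), 'Very weak expansions for sequential confidence levels', *The Annals of Statistics* **14**, 1049–1067.

Ye, J. (1998), 'On measuring and correcting the effects of data mining and model selection', *Journal of the American Statistical Association* **93**, 120–131.
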